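\documentclass[]{article}

\usepackage[intlimits]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}
\newtheorem{notation}[thm]{Notation}
\newtheorem{construction}[thm]{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title{Memoryless output nullification and its critical time, for the one-dimensional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a scalar proportional feedback $u(t)=F(t)y(t)$ can bring every state of a heat equation to zero at a given time $T$. The equation is posed on an interval with insulated ends and has a bounded potential. Its single actuator and single sensor are finite measures. When their supports are disjoint, we show that a smooth gain on $[0,T)$ achieves this if no mode is invisible to the sensor and $T$ exceeds the minimal time $T_0$ of open-loop null controllability. No gain does so if a mode is invisible or if $T<T_0$. In particular, the modes may be observed arbitrarily weakly without affecting the critical time. For a point actuator and a point sensor we obtain a necessary and sufficient condition for nullification in some finite time, because nullification is impossible when the two points coincide. A nullifying gain must be unbounded near $T$, but the input produced by our gain tends to zero. The construction also works with zero-hold sampling, at times that accumulate at $T$.
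\end{abstract}

\section{Introduction and main results}

A memoryless output feedback multiplies the present measurement by a number chosen in advance. \citet{AW05} and \citet{Wei05} gave conditions under which such a feedback brings all the states of a finite-dimensional discrete-time or sampled system to the origin. The procedure removes one dimension at a time, and the bound on its length in \citet{Wei05} is $2(n^4+n^3+n^2)$ steps in dimension $n$. This paper shows that nullification remains possible for the heat equation, where infinitely many dimensions have to be removed through one scalar measurement, and determines the time that it takes.

\medskip

There are four results: a nullification theorem, a converse, a characterisation for point devices, and a sampled-data version.

The system under study is
\begin{equation}\label{equ:system}
\begin{aligned}
&z_t=z_{\xi\xi}+q(\xi)z+b\,u(t),\qquad z_\xi(t,0)=z_\xi(t,1)=0,\\
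&y(t)=\int_{[0,1]}z(t,\xi)\,dc(\xi),
\end{aligned}
\end{equation}
where $q\in L^\infty(0,1)$ is real and $b,c$ are finite signed measures on $[0,1]$. The state space is $L^2(0,1)$. The equation is understood weakly, with test functions in $H^1(0,1)$, so a point mass $b$ at an endpoint represents control of the heat flux there. The feedback has the form
\begin{equation}\label{equ:feedback}
u(t)=F(t)y(t)
\end{equation}
with a real scalar gain $F$.

\begin{dfn}
The system~\eqref{equ:system} is \emph{nullifiable by memoryless output feedback in time $T$} if there is a measurable, locally bounded $F\colon[0,T)\to\R$ such that, for every $z(0)\in L^2(0,1)$, the solution of \eqref{equ:system}--\eqref{equ:feedback} tends to zero in $L^2(0,1)$ as $t\uparrow T$.
\end{dfn}

Let $\lambda_1<\lambda_2<\cdots$ be the Neumann eigenvalues of $-\partial_\xi^2-q$, and let $\phi_1,\phi_2,\dots$ be real orthonormal eigenfunctions. Put $b_n=\int\phi_n\,db$ and $c_n=\int\phi_n\,dc$.

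\begin{dfn}
The system~\eqref{equ:system} is \emph{separated} if the closed supports of $b$ and $c$ are disjoint. It is \emph{approximately observable} if $c_n\ne0$ for all $n$. Its \emph{control time} is
\[
T_0=\limsup_{n\to\infty}\frac{\log(1/|b_n|)}{\lambda_n}\in[0,\infty],
\]
with the convention that $T_0=\infty$ if some $b_n$ vanishes.
\end{dfn}

The number $T_0$ is the minimal time of null controllability by open-loop inputs, chosen with full knowledge of the initial state. It can be positive and finite even for a point actuator. This phenomenon goes back to \citet{Dol73}; see also \citet{ABGT14}.

\medskip

The principal result is the following.

\begin{thm}\label{thm:nullification}
If the system~\eqref{equ:system} is separated and approximately observable, then it is nullifiable by memoryless output feedback in every finite time $T>T_0$. The gain can be chosen in $C^\infty([0,T))$ and such that
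\begin{equation}\label{equ:decay}
\|z(t)\|+|u(t)|\le\eta(t)\|z(0)\|,\qquad 0\le t<T,
\end{equation}
where $\eta$ is bounded, does not depend on $z(0)$, and tends to zero as $t\uparrow T$. If $T_0=0$, the same gain also nullifies, at time $T$, every solution that starts at any time in $[0,T)$.
\end{thm}

The question of what time-varying memoryless output feedback can accomplish was raised by \citet{Bro99}. Finite-dimensional deadbeat and pole assignment results appear in \citet{MAW84} and \citet{AeW92}, in addition to the two papers cited above. \citet{ZF26} obtain prescribed-time convergence for controllable and observable finite-dimensional systems by adding delayed outputs to the feedback.

For the heat equation, the closest result is the finite-time stabilisation of \citet{CN17}, carried to higher dimensions by \citet{Xia20}. These feedback laws use the state. \citet{SKV19} work with the output, through an observer that is itself a partial differential equation. Finite-dimensional observers give exponential decay \citep{KF20,LP21}, as does the impulse feedback of \citet{PWX17}, which measures and acts on open sets. In Theorem~\ref{thm:nullification} the controller has no state and no delay, and it receives one number at each time.

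\medskip

The second result lists the obstructions. It does not assume separation.

\begin{thm}\label{thm:obstructions}
Suppose that a gain $F$ nullifies the system~\eqref{equ:system} in time $T$. Then:
\begin{enumerate}
\item the system is approximately observable and $T\ge T_0$;
\item $b$ and $c$ are not unit masses at one and the same point;
\item $F$ is unbounded on $[0,T)$.
\end{enumerate}
\end{thm}

For point devices the two theorems combine into a characterisation.

\begin{thm}\label{thm:points}
Let $b$ and $c$ be unit masses at $\xi_b$ and $\xi_c$. The system~\eqref{equ:system} is nullifiable by memoryless output feedback in some finite time if and only if
\[
\xi_b\ne\xi_c,\qquad \phi_n(\xi_c)\ne0\ \text{ for all } n,\qquad T_0<\infty.
\]
In that case the infimum of the nullification times equals $T_0$.
\end{thm}

For example, a rod that is heated at one end and measured at the other can be nullified in every positive time, whatever the potential $q$. If the sensor is moved to the heated end, it cannot be nullified at all. Note also that no lower bound on $|c_n|$ is required, so the system need not satisfy a final-state observability inequality in any time.

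\medskip

The last result concerns the zero-hold strategy of \citet{AW05} and \citet{Wei05}. Here the sampling times are not equidistant.

\begin{thm}\label{thm:sampled}
Let the system~\eqref{equ:system} be separated and approximately observable, and let $T_0<T<\infty$. There are times $0=t_0<t_1<\cdots$ converging to $T$ and scalars $F_0=0,F_1,F_2,\dots$ such that the feedback $u(t)=F_ky(t_k)$, $t_k\le t<t_{k+1}$, achieves~\eqref{equ:decay}.
\end{thm}

We do not decide the borderline case $T=T_0$, or the case of general measures with overlapping supports. The gains are very large and depend on the exact model, and no robustness is claimed.

The proof uses the distance between the actuator and the sensor. Because of this distance, a very short burst of gain has almost no effect on the output while it lasts. Three suitable bursts add a prescribed operator of rank one to the transition operator, up to a small error. With such operators the first mode of the plant can serve as a register, in which the value of a faintly observed mode is stored, amplified and then subtracted from that mode.

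Section~\ref{sec:canonical} brings the system to a canonical form. Section~\ref{sec:bursts} constructs the bursts and Section~\ref{sec:rank-one} combines them. Theorems~\ref{thm:nullification} and~\ref{thm:sampled} are proved in Section~\ref{sec:nullification}, and Theorems~\ref{thm:obstructions} and~\ref{thm:points} in Section~\ref{sec:obstructions}.

\section{Modal canonical form}\label{sec:canonical}

This section introduces coordinates in which the input acts equally on all the modes, and records the estimates that are used later. Throughout the paper, $C\ge1$ denotes constants that depend only on the system, and `large' means larger than such a constant.

Classical Sturm--Liouville theory gives
\begin{equation}\label{equ:asymptotics}
\lambda_n=\pi^2(n-1)^2+O(1),\qquad \phi_n(\xi)=\pm\sqrt2\cos\big(\pi(n-1)\xi\big)+O(1/n),
\end{equation}
uniformly in $\xi$. Hence the sequences $b_n$ and $c_n$ are bounded. The coordinates $z_n=\langle z,\phi_n\rangle$ obey $\dot z_n=-\lambda_nz_n+b_nu$, and
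\begin{equation}\label{equ:volterra}
y(t)=\sum_nc_nz_n(0)e^{-\lambda_nt}+\int_0^tg(t-s)u(s)\,ds,\qquad g(t)=\sum_nb_nc_ne^{-\lambda_nt}.
\end{equation}
Near $t=0$ the first sum is $O(t^{-1/4}\|z(0)\|)$ and $g(t)=O(t^{-1/2})$. So, on any bounded interval on which $F$ is bounded, \eqref{equ:feedback} and~\eqref{equ:volterra} form a Volterra equation with a unique solution $y\in L^2$. Since $b$ is a bounded functional on $H^1$, the corresponding weak solution $z$ is continuous with values in $L^2$ and square integrable with values in $H^1$. It depends boundedly on $z(0)$.

Multiplying $z$, $u$ and $y$ by $e^{\lambda_1t}$ shifts $q$ by a constant and changes neither \eqref{equ:feedback} nor $T_0$. We therefore assume that
\[
\lambda_1=0.
\]

From here to the end of Section~\ref{sec:nullification}, the system is separated and $r_n:=b_nc_n\ne0$ for all $n$. By rescaling the output and the gain we arrange that $|r_n|\le1$.

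\begin{dfn}
The \emph{modal canonical form} of~\eqref{equ:system} is the system satisfied by $x_n=z_n/b_n$, namely
\begin{equation}\label{equ:canonical}
\dot x_n=-\lambda_nx_n+u,\qquad y=\sum_nr_nx_n,
\end{equation}
considered in the real space $\ell^2$.
\end{dfn}

A trajectory of~\eqref{equ:canonical} gives a trajectory of~\eqref{equ:system} with the same input and output, and $\|z\|\le C\|x\|$.

\begin{notation}
The standard basis of $\ell^2$ is $e_1,e_2,\dots$, and $P_n$ is the orthogonal projection on $e_n$. We write
\[
S(t)=\operatorname{diag}(e^{-\lambda_nt}),\qquad R=\operatorname{diag}(r_n),\qquad B(t)=(e^{-\lambda_nt})_{n\ge1}.
\]
The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex sequences.
\end{notation}

The operators $R$ and $S(t)$, $t\ge0$, are contractions, and $S(t)e_1=e_1$. The function $B$ is holomorphic for $\re t>0$, with $\|B(t)\|\le C(\re t)^{-1/4}$ when $\re t\le1$. In the absence of input, the output of~\eqref{equ:canonical} is $\langle B(t),Rx(0)\rangle$. Thus $\|Rx\|$ measures how much of the state $x$ is seen by the feedback.

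Separation enters the proof only through the next claim.

\begin{clm}\label{cla:g}
The function $g$ is holomorphic for $\re t>0$ and is not identically zero. There is $\kappa>0$ such that
\[
|g(t)|\le C(\re t)^{-1/2}\quad(0<\re t\le1),\qquad |g(t)|\le Ce^{-\kappa/t}\quad(0<t\le1).
\]
\end{clm}
\begin{proof}
Holomorphy and the first bound follow from~\eqref{equ:asymptotics}, and $g(t)\to r_1\ne0$ as $t\to+\infty$. For real $t$, the number $g(t)$ is the integral of the heat kernel of~\eqref{equ:system} against $c\otimes b$. This kernel is nonnegative and at most $e^{t\|q\|_\infty}$ times the kernel for $q=0$. By the method of images it is at most $Ct^{-1/2}\exp(-|\xi-\xi'|^2/(5t))$ for $t\le1$. The supports of $b$ and $c$ are a positive distance apart, which gives the second bound.
\end{proof}

We use one result on the cost of fast controls. See \citet{SAI00} and \citet{TT07}; it also follows from the biorthogonal families of \citet{BBGO14}.

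\begin{fact}\label{fac:cost}
Let $\lambda_n$ be a strictly increasing real sequence with $\lambda_n=\pi^2n^2+O(n)$. There is $C$ such that, for all $0<\rho\le1$ and all finitely supported sequences $(v_n)$,
\[
\sum_n|v_n|^2e^{-2\lambda_n\rho}\le e^{C/\rho}\int_0^\rho\Big|\sum_nv_ne^{-\lambda_nt}\Big|^2dt.
\]
\end{fact}

\begin{clm}\label{cla:moments}
For $0<\rho\le1$ and $v\in\ell^2$ there is a real function $\omega_v$ on $[-\rho/2,\rho/2]$ with
\[
\int B(2\rho-t)\,\omega_v(t)\,dt=S(4\rho)v,\qquad \|\omega_v\|_{L^1}\le e^{C/\rho}\|v\|.
\]
\end{clm}
\begin{proof}
By duality, Fact~\ref{fac:cost} provides, for each $v'\in\ell^2$, a function $\omega$ with $\|\omega\|_{L^2}\le e^{C/\rho}\|v'\|$ and $\int_0^\rho B(s)\omega(s)\,ds=S(\rho)v'$. Take $v'=S(3\rho/2)v$, apply $S(3\rho/2)$ to both sides, and put $\omega_v(t)=\omega(\rho/2-t)$.
\end{proof}

\section{Short bursts of gain}\label{sec:bursts}

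Here we construct a function, supported on a very short interval, that almost annihilates functions holomorphic near the origin and yet acts in a prescribed way on their products with $g$. We state the result first and prove it after three auxiliary statements.

Let $\mathcal H_\rho$ be the real space of bounded holomorphic functions on the disc $|t|<\rho$ that are real on the real axis. Its supremum norm is denoted by $\|\cdot\|_\rho$. For a real number $N$ put
\[
I(N)=\Big[\frac1{8N},\ \frac1{8N}+\frac1{N^2}\Big].
\]

\begin{prop}\label{pro:burst}
Let $N$ be large, let $1/N\le\rho\le1$, and let $\nu$ be a real measure on $[-\rho/2,\rho/2]$ of total variation at most $e^N$. There is a smooth real function $\varphi$, supported in $I(N)$, such that $|\varphi|\le\exp(N\log^{11}N)$ and
\begin{align}
\Big|\int\varphi f\,dt\Big|&\le2e^{-N}\|f\|_{1/N}&&\text{for } f\in\mathcal H_{1/N},\label{equ:blind}\\
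\Big|\int\varphi gf\,dt-\int f\,d\nu\Big|&\le2e^{-N}\|f\|_\rho&&\text{for } f\in\mathcal H_\rho.\label{equ:acts}
\end{align}
\end{prop}

By pairing with real unit vectors, both inequalities extend to $\ell^2$-valued functions $f$.

The first tool is a form of the classical two-constants theorem.

\begin{lem}\label{lem:two-constants}
Let $f$ be holomorphic, with $|f|\le1$, in the open disc whose diameter is a real interval $J$. Let $|f|\le e^{-X}$, where $X\ge0$, on a compact set $Z\subset J$ of positive measure $|Z|$. Put $\delta(t)=\operatorname{dist}(t,\partial J)/|J|$ and $\delta(Z)=\min_Z\delta$. Then
\[
\log|f(t)|\le-\frac{X\,\delta(t)\,\delta(Z)}{2\log(2e|J|/|Z|)}\qquad\text{for } t\in J.
\]
\end{lem}
\begin{proof}
We may take $J=(-1,1)$. The potential
\[
W(t)=\frac1{|Z|}\int_Z\log\Big|\frac{1-st}{t-s}\Big|\,ds
\]
is continuous on the closed unit disc, harmonic off $Z$, and zero on the circle. The integrand is at most $\log(2/|t-s|)$, so $W\le M:=\log(4e/|Z|)$. The maximum principle, applied in the complement of $Z$, gives $\log|f|\le-XW/M$. For real $t$, the inequality $-\log\tau\ge(1-\tau^2)/2$ shows that the integrand is at least
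\[
\frac{(1-t^2)(1-s^2)}{2(1-st)^2}\ge\frac{\delta(t)\delta(s)}2.\qedhere
\]
\end{proof}

It follows that $g$ cannot be much smaller than its upper bound, except on a small set.

\begin{clm}\label{cla:lower}
For all sufficiently small $\sigma>0$, we have $|g|\ge\exp(-\sigma^{-1}\log^2\sigma)$ on a compact subset of $[\sigma,2\sigma]$ of measure at least $\sigma/2$.
\end{clm}
\begin{proof}
In the disc with diameter $(0,1)$ we have $\re t>|t|^2$. So $f(t)=tg(t)/C$ is bounded by $1$ there, by Claim~\ref{cla:g}. Fix $t_*\in(0,1)$ with $f(t_*)\ne0$. If the assertion fails for some $\sigma$, then $|f|\le\exp(-\sigma^{-1}\log^2\sigma)$ on a compact subset of $[\sigma,2\sigma]$ of measure at least $\sigma/2$. Lemma~\ref{lem:two-constants} gives
\[
\log|f(t_*)|\le-\frac{\delta(t_*)\log^2\sigma}{2\log(4e/\sigma)},
\]
which is impossible for small $\sigma$.
\end{proof}

The next lemma is a quantitative version of the fact that $g$ is not a quotient of functions holomorphic at the origin.

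\begin{lem}\label{lem:separation}
Let $N$ be large and $1/N\le\rho\le1$. Suppose that $\|f_0\|_{1/N}\le1$, $\|f_1\|_\rho\le1$ and
\[
\int_{I(N)}|f_0+gf_1|\,dt\le\exp(-N\log^{10}N).
\]
Then $|f_1|\le e^{-2N}$ on $[-\rho/2,\rho/2]$.
\end{lem}
\begin{proof}
Write $\Lambda=\log N$, $\sigma=1/(8N)$, $\sigma'=\sigma/\Lambda^4$ and $f=f_0+gf_1$. We apply Lemma~\ref{lem:two-constants} three times.

First take $J=(\sigma'/2,4\sigma)$. In the corresponding disc $|f|\le N$, by Claim~\ref{cla:g}. By Chebyshev's inequality, $|f|\le\exp(-N\Lambda^{10}/2)$ on a compact set $Z\subset I(N)$ with $|Z|\ge N^{-2}/2$. We have $\delta(Z)\ge1/8$, and $\delta(t)\ge1/(8\Lambda^4)$ on $[\sigma',2\sigma]$. The logarithm in the lemma is at most $2\Lambda$. Applying the lemma to $f/N$ gives
\begin{equation}\label{equ:f-small}
|f|\le N\exp(-N\Lambda^5/512)\le\exp(-N\Lambda^4)\qquad\text{on }[\sigma',2\sigma].
\end{equation}

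On $Z=[\sigma',2\sigma']$ we have $|g|\le C\exp(-4\kappa N\Lambda^4)$, and hence $|f_0|\le\exp(-N\Lambda^4/C)$. Apply the lemma to $f_0$, with this $Z$ and $J=(-8\sigma,8\sigma)$. The logarithm is now at most $C\log\Lambda$, so
\[
|f_0|\le\exp\big(-N\Lambda^4/(C\log\Lambda)\big)\qquad\text{on }[\sigma,2\sigma].
\]
Together with~\eqref{equ:f-small}, this yields $|gf_1|\le\exp(-N\Lambda^3)$ on $[\sigma,2\sigma]$.

By Claim~\ref{cla:lower}, it follows that $|f_1|\le\exp(-N\Lambda^2)$ on a compact set $Z\subset[\sigma,2\sigma]$ with $|Z|\ge\sigma/2$. Apply the lemma to $f_1$ with $J=(-\rho,\rho)$. On $[-\rho/2,\rho/2]$, which contains $Z$, we have $\delta\ge1/4$, and the logarithm is at most $2\Lambda$. Therefore $\log|f_1|\le-N\Lambda/64\le-2N$ on that interval.
\end{proof}

The proposition is obtained from the lemma by duality.

\begin{proof}[Proof of Proposition~\ref{pro:burst}]
Give $\mathcal V=\mathcal H_{1/N}\times\mathcal H_\rho$ the maximum norm, and put $K=\exp(N+N\log^{10}N)$. Every $(f_0,f_1)\in\mathcal V$ satisfies
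\[
\Big|\int f_1\,d\nu\Big|\le K\|f_0+gf_1\|_{L^1(I(N))}+e^{-N}\|(f_0,f_1)\|.
\]
Indeed, let the pair have norm one. If the hypothesis of Lemma~\ref{lem:separation} holds, the left side is at most $e^{-N}$. If it fails, the first term on the right exceeds $e^N$.

Regard $\int f_1\,d\nu$ as a functional on the subspace of $L^1(I(N))\oplus\mathcal V$ formed by the elements $(f_0+gf_1,(f_0,f_1))$, and extend it by the Hahn--Banach theorem with the same bound. The $L^1$ part of the extension is represented by a function $\varphi$ with $|\varphi|\le K$, and
\[
\Big|\int f_1\,d\nu-\int\varphi\,(f_0+gf_1)\,dt\Big|\le e^{-N}\|(f_0,f_1)\|.
\]
Approximate $\varphi$ in $L^1$ by a smooth function supported in $I(N)$ and bounded by $K$, closely enough for this inequality to hold with $2e^{-N}$. The choices $f_1=0$ and $f_0=0$ give \eqref{equ:blind} and~\eqref{equ:acts}.
\end{proof}

\section{Rank one assignment}\label{sec:rank-one}

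We now show that a memoryless feedback can read one linear functional of the state and add the corresponding multiple of one vector. For what follows it is essential that the error and the input are bounded in terms of $\|Rx\|$, and that the logarithm of the bound on the input is only slightly larger than $N$.

\begin{prop}\label{pro:rank-one}
Let $N$ be large, $S=S(1/N)$, and let $v,w\in\ell^2$ have norms at most $e^N$. There is a gain $F\in C_c^\infty(0,1/N)$ such that, for every initial state $x\in\ell^2$, the solution of~\eqref{equ:canonical} with $u=Fy$ satisfies
\[
\big\|x(1/N)-Sx-\langle Sw,Rx\rangle Sv\big\|\le e^{-N}\|Rx\|,\qquad
\sup|u|\le\exp(N\log^{27}N)\,\|Rx\|.
\]
\end{prop}
\begin{proof}
Put $\Lambda=\log N$ and $\rho=1/(4N)$, and translate the time interval to $[-2\rho,2\rho]$. By linearity assume $\|Rx\|=1$. Let
\[
\beta(t)=B(2\rho-t),\qquad y_0(t)=\langle\beta(-t),Rx\rangle.
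\]
Then $y_0$ is the output without input, and the final state is $Sx+\int\beta u\,dt$. Both $\beta$ and $y_0$ are holomorphic and bounded by $N$ for $|t|<\rho$.

\smallskip
\emph{The gain.} Set
\[
N'=N\Lambda,\qquad N''=N\Lambda^{13},\qquad h=\exp(-N\Lambda^{25}).
\]
The functions $\omega_v,\omega_w$ of Claim~\ref{cla:moments} have $L^1$ norms at most $e^{CN}$. Let $\delta_0$ be the unit mass at $0$. Apply Proposition~\ref{pro:burst} with the parameter $N'$ and the measure $\omega_w\,dt-\delta_0$ to get a function $\varphi$. Apply it with $N''$ and $\omega_v\,dt-\delta_0$ to get a function $\psi$. Then $|\varphi|\le\exp(2N\Lambda^{12})$ and $|\psi|\le\exp(2N\Lambda^{24})$. By~\eqref{equ:acts},
\begin{equation}\label{equ:targets}
\begin{aligned}
\Big\|\beta(0)+\int\varphi g\beta\,dt-Sw\Big\|&\le2Ne^{-N'},\\
\Big\|\beta(0)+\int\psi g\beta\,dt-Sv\Big\|&\le2Ne^{-N''}.
\end{aligned}
\end{equation}
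Choose a smooth $\chi$ supported in $[0,h]$ with $0\le\chi\le2/h$ and $\int\chi=1$. Define
\[
F(t)=\varphi(-t)+\chi(t)+\psi(t).
\]
The three terms are supported in $I_1=-I(N')$, $I_2=[0,h]$ and $I_3=I(N'')$. These intervals are disjoint, lie in this order in $(-\rho,\rho)$, and have lengths at most $N^{-2}$.

\smallskip
\emph{The action of a burst on itself.} The input solves $u=Fy_0+\mathcal Gu$ in $L^\infty(I_1\cup I_2\cup I_3)$, where
\[
(\mathcal Gu)(t)=F(t)\int_{s<t}g(t-s)u(s)\,ds.
\]
Write $\mathcal G=\mathcal G_0+\mathcal G_1$, where $\mathcal G_0$ retains the pairs $s,t$ that belong to the same interval. Let $A=\exp(N\Lambda^{26})$. Then $|F|\le A$, $\|\mathcal G_1\|\le A$ and $\mathcal G_1^3=0$, so $\|(1-\mathcal G_1)^{-1}\|\le3A^2$. By Claim~\ref{cla:g}, $\|\mathcal G_0\|\le CAe^{-\kappa N^2}$. The function $\tilde u=(1-\mathcal G_1)^{-1}Fy_0$ is bounded by $3NA^3$, and $u-\tilde u=(1-\mathcal G_1)^{-1}\mathcal G_0u$. Hence
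\begin{equation}\label{equ:ideal}
\sup|u|\le6NA^3,\qquad\sup|u-\tilde u|\le e^{-\kappa N^2/2}.
\end{equation}
This proves the bound on the input, and allows us to replace $u$ by $\tilde u$ in the final state.

\smallskip
\emph{The final state.} Define
\begin{align*}
y_1(t)&=y_0(t)+\int g(t+s)\varphi(s)y_0(-s)\,ds,\\
V(s)&=\beta(s)+\int\psi(t)g(t-s)\beta(t)\,dt.
\end{align*}
The function $\tilde u$ equals $\varphi(-t)y_0(t)$ on $I_1$ and $\chi(t)y_1(t)$ on $I_2$. On $I_3$ it equals
\[
\psi(t)\Big(y_1(t)+\int g(t-s)\chi(s)y_1(s)\,ds\Big).
\]
Consequently
\begin{equation}\label{equ:three-terms}
\int\beta\tilde u\,dt=\int\varphi(t)\beta(-t)y_0(-t)\,dt+\int\psi\beta y_1\,dt+\int\chi y_1V\,ds.
\end{equation}

By~\eqref{equ:blind}, the first term has norm at most $2N^2e^{-N'}$.

The function $y_1$ is holomorphic and bounded by $\exp(3N\Lambda^{12})$ for $|t|<1/(16N')$, because $\re(t+s)\ge1/(16N')$ for such $t$ and $s\in I(N')$. This disc contains the disc of radius $1/N''$. So \eqref{equ:blind}, applied to $\psi$, bounds the second term by $2N\exp(3N\Lambda^{12}-N\Lambda^{13})$.

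In the same way, $y_1V$ is holomorphic and bounded by $\exp(3N\Lambda^{24})$ for $|s|<1/(16N'')$. By Cauchy's estimate, the third term differs from $y_1(0)V(0)$ by at most $ChN''\exp(3N\Lambda^{24})$. Finally,
\[
y_1(0)=\Big\langle\beta(0)+\int\varphi g\beta\,dt,\ Rx\Big\rangle,
\]
so \eqref{equ:targets} gives $\|y_1(0)V(0)-\langle Sw,Rx\rangle Sv\|\le CNe^{N-N'}$.

Each of these errors is $o(e^{-N})$, uniformly in $v$, $w$ and $x$. The same is true of $\int\beta(u-\tilde u)\,dt$, by~\eqref{equ:ideal}.
\end{proof}

\begin{remark}\label{rem:sampled}
The proposition also holds for a zero-hold feedback with finitely many sampling times. Keep the same $F$, and let $\Pi$ be the operator that samples a function on a grid in the time interval and holds the values. The sampled input solves $u=\Pi(Fy_0)+\Pi\mathcal Gu$, where $\mathcal G$ now acts on bounded functions on the whole interval. The function $g$, extended by zero to negative times, is continuous. Thus $\mathcal G$ maps the unit ball of $L^\infty$ to an equicontinuous family, and $\Pi\mathcal G\to\mathcal G$ in norm as the mesh tends to zero. The functions $Fy_0$ with $\|Rx\|=1$ are equicontinuous as well, and the Volterra operator $1-\mathcal G$ is invertible. So the sampled input converges to the original input, uniformly in $t$ and in these $x$. Both estimates were proved with room to spare, and they persist on a fine enough grid.
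\end{remark}

\section{Nullification of separated systems}\label{sec:nullification}

This section contains the proofs of Theorems~\ref{thm:nullification} and~\ref{thm:sampled}. Time is divided into rounds. In each round finitely many modes are treated actively and the others are left to decay, following \citet{LR95}. The modes are removed one after another, as are the basis vectors in \citet{Wei05}. The idea of letting the plant hold information for a time-varying output feedback occurs, in finite dimensions, in \citet{Cor94}.

\begin{notation}
For positive integers $i$ and $n$ put
\[
N_i=i^{12},\quad\eps_i=e^{-N_i},\quad L_i=i^{25/2},\quad\alpha_n=\exp(-n^{3/2}),\quad a_n=\log(1/|r_n|)\ge0.
\]
Note that $N_i\log^{27}N_i=o(L_i)$, that $L_{i+2}-L_i=o(N_i)$, and that $L_i-N_i$ is increasing. For $k\ge2$ let
\[
\mathcal K_k=\big\{x\in\ell^2:\ \|Rx\|\le e^{-L_k}\ \text{ and }\ |x_n|\le(1-1/k)\alpha_n\text{ for all }n\big\}.
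\]
\end{notation}

The theorems will be derived from the following proposition.

\begin{prop}\label{pro:rounds}
For every large $k$ there are numbers $\tau_k,\eta_k>0$ and a gain in $C_c^\infty(0,\tau_k)$ that takes every state in $\mathcal K_k$ to a state in $\mathcal K_{k+1}$ in time $\tau_k$, with $|u|\le\eta_k$. Moreover, $\sum_k\tau_k<\infty$ and $\eta_k\to0$.
\end{prop}

We first restate Proposition~\ref{pro:rank-one} in the form in which it is used. Let $i$ be large and $S_i=S(1/N_i)$. Suppose that $\|v\|\le e^{N_i}$, and that $w$ is supported on the first $i^7$ coordinates with $\|w\|\le e^{N_i/2}$. By~\eqref{equ:asymptotics}, $\|S_i^{-1}w\|\le e^{Ci^2}\|w\|\le e^{N_i}$. Hence there is a gain of duration $i^{-12}$ whose transition operator is
\begin{equation}\label{equ:step}
x\mapsto S_i\big(x+\langle w,Rx\rangle v\big)+Ex,
\end{equation}
where $E$ is linear and
\begin{equation}\label{equ:step-bounds}
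\|Ex\|\le\eps_i\|Rx\|,\qquad|u|\le e^{L_i/2}\|Rx\|.
\end{equation}
We call it a \emph{step of order $i$}.

If $j\le k^7$ and $a_j\le N_k/2$, a single step of order $k$ removes the $j$th mode: take $v=-e_j$ and $w=e_j/r_j$. When $r_j$ is much smaller, the mode may be far larger than $\|Rx\|$, and a step of sufficiently high order could require a large input. We shall use steps of low order whenever the signal is large. Such steps are inaccurate, but the large part of their error is a multiple of a known vector, which can be absorbed in the next step.

To make this precise, call $p\in\ell^2$ a \emph{carrier} if $\|p-e_1\|\le1/2$. Given a carrier, every state has a unique decomposition
\[
x=sp+x',\qquad x'_1=0.
\]
We refer to $s=x_1/p_1$ as the \emph{register} and to $x'$ as the \emph{remainder}. In the next claim the errors do not depend on the register.

\begin{clm}\label{cla:move}
Let $i$ be large, let $p$ be a carrier, and let $e^{-3N_i/4}\le\mu\le e^{N_i/2}$. Let $f\in\ell^2$ satisfy $f_1=0$ and $\|f\|\le1$. There are a step of order $i$ and a carrier $p^+$, both independent of the state, with the following property. A state with register $s$ and remainder $x'$ relative to $p$ is taken to a state whose register and remainder relative to $p^+$ are
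\[
\mu s+\sigma\qquad\text{and}\qquad S_i(x'+sf)+d,
\]
where $|\sigma|,\|d\|\le4\eps_i\|Rx'\|$. The input satisfies $|u|\le e^{L_i/2}(2|s|+\|Rx'\|)$.
\end{clm}
\begin{proof}
Take $w=e_1/(r_1p_1)$ and $v=\mu e_1+f-p$ in~\eqref{equ:step}, so that $\langle w,Rx\rangle=s$. Put $p^+=e_1+Ep/\mu$. This is a carrier, because $\|Ep\|/\mu\le2e^{-N_i/4}$. Since $S_ie_1=e_1$, the new state is
\[
\mu s\,p^++S_i(x'+sf)+Ex'.
\]
The middle term has first coordinate zero. Write $Ex'=\sigma p^++d$ with $d_1=0$. Then $|\sigma|\le2\|Ex'\|$ and $\|d\|\le4\|Ex'\|$, and the estimates follow from~\eqref{equ:step-bounds}.
\end{proof}

\begin{construction}\label{con:ladder}
Let $m\le k$ be large integers and let $2\le j\le k^7$ satisfy
\begin{equation}\label{equ:matching}
|a_j+L_m-L_k|\le N_k/4.
\end{equation}
The \emph{ladder} for $(j,k,m)$ consists of the following steps. All but the first are provided by Claim~\ref{cla:move}, with $f=0$ unless otherwise stated.
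\begin{enumerate}
\item \emph{Loading.} Apply a step of order $k$ with $v=e_1$ and $w=e^{L_m-L_k}e_j/r_j-e_1/r_1$. This is allowed by~\eqref{equ:matching}. Take $e_1$ as the first carrier.
\item \emph{Amplification.} For $i=k-1,k-2,\dots,m$, apply a step of order $i$ with $\mu=e^{L_{i+1}-L_i}$.
\item \emph{Subtraction.} Apply a step of order $m$ with $\mu=1$ and $f=-e^{-\lambda_jt_*}e_j$, where $t_*$ is the total duration of the preceding steps of the ladder.
\item \emph{Attenuation.} For $i=m,m+1,\dots,k-1$, apply a step of order $i$ with $\mu=e^{L_i-L_{i+1}}$.
\item \emph{Clearing.} Apply a step of order $k$ with $\mu=e^{-3N_k/4}$.
\end{enumerate}
There are at most three steps of each order, so the duration of the ladder is $\tau\le3\sum_{i\ge m}i^{-12}\le m^{-11}$.
\end{construction}

\begin{lem}\label{lem:ladder}
Suppose that $\|Rx\|\le2e^{-L_k}$ and $|x_j|\le2e^{-L_m}$. The ladder takes $x$ to
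\[
S(\tau)(1-P_1-P_j)x+\theta_je_j+d,
\]
where
\[
|\theta_j|\le e^{-L_m-N_k/2},\qquad|r_j\theta_j|\le e^{-L_k-N_k/4},\qquad\|d\|\le e^{-L_k-N_m/2}.
\]
Throughout the ladder, $|u|\le9e^{-L_m/2}$.
\end{lem}
\begin{proof}
After loading, the register is $e^{L_m-L_k}x_j$ and the remainder is $S_k(1-P_1)x$, each with an error of at most $2\eps_ke^{-L_k}$. We show by induction along the steps that the remainder $x'$ always satisfies
\begin{equation}\label{equ:remainder}
\|Rx'\|\le3e^{-L_k}.
\end{equation}
As long as this holds, a step of order $i$ adds errors of at most $12\eps_ie^{-L_k}$ to the register and to the remainder. The errors in the remainder are propagated by contractions, so their sum has norm at most
\begin{equation}\label{equ:errors}
36e^{-L_k}\sum_{i\ge m}\eps_i\le72\eps_me^{-L_k}.
\end{equation}
This proves~\eqref{equ:remainder} up to the subtraction.

An error made in the register by a loading or amplifying step of order $i$ is afterwards multiplied by $e^{L_i-L_m}$ in total. Since $\eps_ie^{L_i}\le\eps_ke^{L_k}$, it contributes at most $12\eps_ke^{-L_m}$. So the register $s_*$ just before the subtraction satisfies
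\[
|s_*-x_j|\le12k\eps_ke^{-L_m}\le e^{-L_m-N_k/2}.
\]
At the end of the subtraction and of each later step, at elapsed time $t$, the remainder is
\[
S(t)(1-P_1-P_j)x+e^{-\lambda_jt}(x_j-s_*)e_j
\]
plus the errors estimated in~\eqref{equ:errors}. By~\eqref{equ:matching}, $|r_j(x_j-s_*)|\le e^{-L_k-N_k/4}$. Hence \eqref{equ:remainder} holds to the end. We also obtain both bounds on $\theta_j=e^{-\lambda_j\tau}(x_j-s_*)$.

It remains to follow the size of the register $s$. Let $h=k$ after loading, $h=i$ after the amplifying step of order $i$, $h=m$ after the subtraction, and $h=i+1$ after the attenuating step of order $i$. The factors $\mu$ were chosen so that $e^{L_h}s$ changes only through the errors. Since $h\le k$, a step of order $i$ changes it by at most $12\eps_i$. Without errors its value is $e^{L_m}x_j$. Thus $|s|\le3e^{-L_h}$ until the clearing step.

Before each step of order $i$ other than loading we have $h\ge i$. The input in that step is therefore at most
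\[
e^{L_i/2}\big(6e^{-L_i}+3e^{-L_k}\big)\le9e^{-L_m/2}.
\]
For the loading step this bound follows directly from~\eqref{equ:step-bounds}. Before clearing we have $h=k$, so the final register is at most $(3e^{-3N_k/4}+12\eps_k)e^{-L_k}$ in absolute value. Let $d$ be the final register times the final carrier, plus the errors in~\eqref{equ:errors}. Then $\|d\|\le e^{-L_k-N_m/2}$.
\end{proof}

Next we decide which ladders are used in the $k$th round. Let
\[
\mathcal J_k=\{j:\ 2\le j\le k^7,\ a_j\le L_{k+2}\}.
\]
For $j\in\mathcal J_k$, let $m(j,k)$ be the largest integer $m\ge1$ such that
\[
L_m\le\max\big(j^{3/2},\,L_k-a_j\big).
\]
Then $m(j,k)\le k$, and every $x\in\mathcal K_k$ satisfies
\begin{equation}\label{equ:size}
|x_j|\le\min\big(\alpha_j,e^{a_j-L_k}\big)\le e^{-L_{m(j,k)}}.
\end{equation}
The following count shows that the ladders take a finite total time, however fast the numbers $a_j$ grow.

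\begin{clm}\label{cla:count}
We have
\begin{equation}\label{equ:total-time}
\sum_k\sum_{j\in\mathcal J_k}m(j,k)^{-11}<\infty.
\end{equation}
In particular, $m_k:=\min_{j\in\mathcal J_k}m(j,k)$ tends to infinity. For large $k$, condition~\eqref{equ:matching} holds for all $j\in\mathcal J_k$ with $m=m(j,k)$.
\end{clm}
\begin{proof}
If $m(j,k)=m$, then $j^{3/2}<L_{m+1}$ and $L_k-a_j<L_{m+1}$. The first inequality leaves at most $(m+1)^{25/3}$ values of $j$. Fix one of them, and let $k'$ be the least positive integer with $a_j\le L_{k'+2}$. Then $k\ge k'$. If $k>k'+2$, then
\[
L_{k-k'-2}\le L_k-L_{k'+2}\le L_k-a_j<L_{m+1}.
\]
So $k$ takes at most $m+3$ values. The double sum is thus at most $\sum_m(m+3)(m+1)^{25/3}m^{-11}$, which is finite. The sets $\mathcal J_k$ are nonempty for large $k$, and $m_k\to\infty$ follows.

For the last assertion, the definition of $m=m(j,k)$ gives
\[
-(L_{k+1}-L_k)\le-(L_{m+1}-L_m)\le a_j+L_m-L_k\le L_{k+2}-L_k+k^{21/2},
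\]
and both extremes are $o(N_k)$.
\end{proof}

\begin{construction}
For large $k$, the $k$th \emph{round} has three phases.
\begin{enumerate}
\item For each $j\in\mathcal J_k$ in turn, apply the ladder for $(j,k,m(j,k))$.
\item For each $j\le k^7$ with $a_j\le N_k/2$ in turn, apply a step of order $k$ with $v=-e_j$ and $w=e_j/r_j$. These indices include $j=1$.
\item Apply zero gain for a time $k^{-2}$.
\end{enumerate}
\end{construction}

The second phase removes the errors that the ladders leave in the well observed modes.

\begin{proof}[Proof of Proposition~\ref{pro:rounds}]
The duration of the $k$th round is
\[
\tau_k\le\sum_{j\in\mathcal J_k}m(j,k)^{-11}+k^{-5}+k^{-2},
\]
which is summable by~\eqref{equ:total-time}. Also by~\eqref{equ:total-time}, $\sum_{j\in\mathcal J_k}e^{-N_{m(j,k)}/2}\le1/2$ for large $k$.

Let $x\in\mathcal K_k$. We claim that after any number of ladders the state has the form
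\begin{equation}\label{equ:after-ladders}
D_1x+\theta+d.
\end{equation}
Here $D_1$ is a diagonal contraction that vanishes at the indices treated so far. The vector $\theta$ is supported on these indices and its coordinates satisfy the bounds of Lemma~\ref{lem:ladder}. The norm of $d$ is at most the sum of $e^{-L_k-N_{m(j,k)}/2}$ over these indices, and so at most $e^{-L_k}/2$. Indeed, the image under $R$ of such a state has norm at most
\[
e^{-L_k}\big(1+k^7e^{-N_k/4}+1/2\big)\le2e^{-L_k}.
\]
By~\eqref{equ:size}, its coordinate at an untreated $j\in\mathcal J_k$ is at most $2e^{-L_{m(j,k)}}$ in absolute value. Hence Lemma~\ref{lem:ladder} applies to the next ladder, and the claim follows by induction.

A step of the second phase acts as $S_k(1-P_j)+E$. It increases $\|R\,\cdot\|$ by a factor of at most $1+\eps_k$, so this quantity stays below $3e^{-L_k}$. The input in this phase is at most $3e^{-L_k/2}$, and we may take $\eta_k=9\exp(-L_{m_k}/2)$. The accumulated error $d'$ of the phase satisfies $\|d'\|\le3k^7\eps_ke^{-L_k}$. The state at the end of the round is
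\[
x^+=D(D_1x+\theta+d)+S(k^{-2})d',\qquad D=S(k^{-2})D_2,
\]
where $D_1,\theta,d$ are taken at the end of the first phase, and $D_2$ is a diagonal contraction that vanishes at all $n\le k^7$ with $a_n\le N_k/2$.

We check the two conditions for $x^+\in\mathcal K_{k+1}$. For $n>k^7$ we have $\lambda_n\ge n^2$, so the $n$th entry of $S(k^{-2})$ is at most $\eps_k$. It follows that $\|RD\|\le e^{-N_k/2}$. Furthermore, $DD_1$ vanishes at all $n\le k^7$ with $a_n\le L_{k+2}$, so
\[
\|RDD_1x\|\le e^{-L_{k+2}}\|x\|+\eps_k\|Rx\|.
\]
Since $\|x\|^2\le\sum_n\alpha_n^2<\infty$, we get
\[
\|Rx^+\|\le Ce^{-L_{k+2}}+e^{-L_k}\big(\eps_k+k^7e^{-N_k/4}+e^{-N_k/2}+3k^7\eps_k\big)\le e^{-L_{k+1}}.
\]

The vectors $D_1x$ and $\theta$ have disjoint supports, and $|\theta_n|\le e^{-N_k/2}\le\alpha_n/2$ for $n\le k^7$. Also $\|d\|+\|d'\|\le e^{-L_k}$. Therefore
\[
|x_n^+|\le(1-1/k)\alpha_n+\exp\big(-L_k-\lambda_n/k^2\big).
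\]
If $n\le k^7$ then $n^{3/2}\le L_k/2$, and if $n>k^7$ then $n^{3/2}\le\lambda_n/k^2$. In both cases the last term is at most $e^{-L_k/2}\alpha_n\le\alpha_n/(k(k+1))$. This gives $|x_n^+|\le(1-1/(k+1))\alpha_n$.
\end{proof}

The nullification theorem follows by placing the rounds one after another.

\begin{proof}[Proof of Theorem~\ref{thm:nullification}]
Since $T_0<T<\infty$ and the system is approximately observable, all the $r_n$ are nonzero. Choose $k_0$ so large that Proposition~\ref{pro:rounds} applies for $k\ge k_0$ and that $\sum_{k\ge k_0}\tau_k<\min(1,T-T_0)$. For $k\ge k_0$ put $T_k=T-\sum_{i\ge k}\tau_i$. Let the gain be zero on $[0,T_{k_0}]$, and run the $k$th round on $[T_k,T_{k+1}]$. The resulting gain is smooth on $[0,T)$.

Because $T_{k_0}>T_0$, the numbers $e^{-\lambda_nT_{k_0}}/|b_n|$ decay exponentially in $n^2$. So there is a constant $M$ such that
\[
x(T_{k_0})=\big(e^{-\lambda_nT_{k_0}}z_n(0)/b_n\big)_{n\ge1}
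\]
lies in $\mathcal K_{k_0}$ whenever $\|z(0)\|\le1/M$. For such initial states $x(T_k)\in\mathcal K_k$ for all $k\ge k_0$. On $[T_k,T_{k+1}]$ we then have $|u|\le\eta_k$ and
\[
\|x(t)\|\le\Big(\sum_n\min\big(\alpha_n,\,e^{-L_k}/|r_n|\big)^2\Big)^{1/2}+\eta_k\int_0^1\|B(s)\|\,ds.
\]
The right side tends to zero as $k\to\infty$, by dominated convergence. Since $\|z(t)\|\le C\|x(t)\|$, linearity gives~\eqref{equ:decay}.

Now let $T_0=0$, and let a solution start at some time $t_*<T$. Choose $k$ with $T_k>t_*$. The gain vanishes on an interval that ends at $T_k$, so the numbers $z_n(T_k)/b_n$ again decay exponentially in $n^2$. A nonzero multiple of $x(T_k)$ therefore lies in $\mathcal K_k$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
The estimates of this section use only the duration of a step and its properties \eqref{equ:step} and~\eqref{equ:step-bounds}. By Remark~\ref{rem:sampled}, every step can be chosen to be a zero-hold feedback with finitely many sampling times. We carry out the whole construction with such steps, and treat each idle interval as one sampling interval with zero gain. Only finitely many steps precede any time smaller than $T$, so the sampling times form an increasing sequence that converges to $T$.
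\end{proof}

\section{Obstructions to nullification}\label{sec:obstructions}

We return to the system~\eqref{equ:system} with arbitrary finite measures $b$ and $c$, keeping the normalisation $\lambda_1=0$. Each part of Theorem~\ref{thm:obstructions} is proved as a separate claim.

\begin{clm}\label{cla:time}
If the system is nullifiable by memoryless output feedback in time $T$, then it is approximately observable and $T\ge T_0$.
\end{clm}
\begin{proof}
If $c_n=0$, then $e^{-\lambda_nt}\phi_n$ solves the closed-loop equation for every gain. If $b_n=0$, then $z_n(t)=e^{-\lambda_nt}z_n(0)$ for every input. So all the $b_n$ and $c_n$ are nonzero.

Each trajectory is bounded on $[0,T)$. By the uniform boundedness principle, $\|z(t)\|\le M\|z(0)\|$ for some $M$. Take $z(0)=\phi_n$ with $n\ge2$. The primitive $U(t)=\int_0^tu\,ds$ equals $z_1(t)/b_1$, so $|U|\le M/|b_1|$. Integration by parts gives
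\[
|z_n(t)-e^{-\lambda_nt}|=|b_n|\,\Big|U(t)-\int_0^t\lambda_ne^{-\lambda_n(t-s)}U(s)\,ds\Big|\le\frac{2M|b_n|}{|b_1|}.
\]
Letting $t\uparrow T$, we find $e^{-\lambda_nT}\le2M|b_n|/|b_1|$ for all $n\ge2$. Hence $T_0\le T$.
\end{proof}

The second obstruction is the comparison principle.

\begin{clm}\label{cla:collocated}
Let $b$ and $c$ both be the unit mass at $\xi_*$. There are a nonzero initial state and a number $\gamma$ such that $\|z(t)\|\ge e^{-\gamma t}\|z(0)\|$ for every locally bounded gain.
\end{clm}
\begin{proof}
Let $p$ minimise $\int(p_\xi^2-qp^2)$ among the functions in $H^1(0,1)$ with $p(\xi_*)=0$ and $\|p\|=1$, and let $\gamma$ be the minimum. Replacing $p$ by $|p|$, we may assume $p\ge0$. The function $\underline z=e^{-\gamma t}p$ satisfies the weak form of the uncontrolled equation for test functions that vanish at $\xi_*$.

Let $z$ be the closed-loop solution with $z(0)=p$, and let $z^-$ be its negative part. Testing the equation with $z^-$ gives
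\[
\tfrac12\tfrac d{dt}\|z^-\|^2+\|z^-_\xi\|^2\le\|q\|_\infty\|z^-\|^2+|F(t)|\,z^-(t,\xi_*)^2.
\]
Every $f\in H^1(0,1)$ satisfies $f(\xi_*)^2\le\|f\|^2+2\|f\|\|f_\xi\|$. By Gronwall's inequality, $z^-=0$ on each interval on which $F$ is bounded. In particular $z(t,\xi_*)\ge0$ for almost every $t$, so $f=(\underline z-z)^+$ vanishes at $\xi_*$. It is thus a test function for both equations, and the input term does not contribute. Subtracting them gives $\frac12\frac d{dt}\|f\|^2\le\|q\|_\infty\|f\|^2$. Since $f(0)=0$, we conclude that $z\ge\underline z\ge0$.
\end{proof}

The third obstruction is a backward uniqueness property, which comes from the growing gaps between the eigenvalues.

\begin{clm}\label{cla:bounded}
If $F$ is bounded on $[0,T)$ and a closed-loop solution tends to zero as $t\uparrow T$, then $z(0)=0$.
\end{clm}
\begin{proof}
The functions $u$ and $y$ belong to $L^2(0,T)$. Extend $z$, $u$ and $y$ by zero for $t\ge T$. Since $z(T)=0$, equation~\eqref{equ:volterra} then holds on the whole positive axis. The Laplace transforms $\hat u$ and $\hat y$ are entire, and by analytic continuation
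\[
\hat y(s)=\sum_n\frac{c_nz_n(0)}{s+\lambda_n}+\hat u(s)\sum_n\frac{b_nc_n}{s+\lambda_n}
\]
away from the points $-\lambda_n$.

Let $\gamma_k=(\lambda_k+\lambda_{k+1})/2$ and $\zeta_k=\sum_n|\lambda_n-\gamma_k|^{-1}$. By~\eqref{equ:asymptotics}, $\zeta_k=O(k^{-1}\log k)$. On the line $\re s=-\gamma_k$, the second sum is bounded by $C\zeta_k$. The $L^2$ norm of $(s+\lambda_n)^{-1}$ on this line is $(\pi/|\lambda_n-\gamma_k|)^{1/2}$, so the first sum has $L^2$ norm at most $C\zeta_k^{1/2}\|z(0)\|$. By Plancherel's theorem,
\[
\|e^{\gamma_kt}y\|_{L^2}\le C\zeta_k^{1/2}\|z(0)\|+C\zeta_k\sup|F|\,\|e^{\gamma_kt}y\|_{L^2}.
\]
As $k\to\infty$ the last term is absorbed in the left side, and we obtain $y=0$. Hence $u=0$ and $0=z_n(T)=e^{-\lambda_nT}z_n(0)$ for all $n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:obstructions} and~\ref{thm:points}]
The three parts of Theorem~\ref{thm:obstructions} follow from Claims~\ref{cla:time}, \ref{cla:collocated} and~\ref{cla:bounded}. For point masses, separation means $\xi_b\ne\xi_c$, and $c_n=\phi_n(\xi_c)$. So Theorem~\ref{thm:obstructions} shows that the conditions of Theorem~\ref{thm:points} are necessary and that no nullification time is smaller than $T_0$. Theorem~\ref{thm:nullification} shows that, under these conditions, every $T>T_0$ is a nullification time.
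\end{proof}

Finally, we verify the example given in the introduction. A Neumann eigenfunction does not vanish at an endpoint, by uniqueness for the Cauchy problem. By~\eqref{equ:asymptotics}, the numbers $|\phi_n(0)|$ and $|\phi_n(1)|$ are therefore bounded away from zero. For $\xi_b=0$ and $\xi_c=1$ the system is thus separated and approximately observable, and $T_0=0$, for every bounded potential $q$.

\end{document}
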